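\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\Q}{\mathcal Q}
\newcommand{\E}{\mathbb E}
\newcommand{\err}{\mathcal E}
\newcommand{\DP}{D_\Phi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Distributed Stochastic Composite Optimization over Time-Varying Networks with Biased Communication Noise: Minimax Rates and a Sharp Noise Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic composite convex optimization over a time-varying directed network with noisy links. The noise may be biased and may depend on the past. Only its root mean square size $\sigma_t$ is bounded. For $\sigma_t\asymp t^{-\kappa}$, the bound of Yu, Ho, Yuan and Liu gives the rate $T^{-\min\{\kappa,1\}/2}$. We give a coded mirror descent method, transmitting one feasible point per agent and round, with the dimension-free rate $T^{-\min\{\kappa,1/2\}}$. With a matching lower bound, this determines the dimension-free minimax rate for every non-increasing noise sequence. On a fixed constraint set of diameter $D$ the noise need not decay. The rate $O(1/\sqrt T)$ is attained whenever $\lim\sigma_t<D/2$, with a leading constant independent of the network and the noise. When $\lim\sigma_t\ge D/2$, no method can guarantee convergence. We also prove a high probability bound that allows unbounded link noise.
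\end{abstract}

\section{Introduction}
In distributed optimization, $N$ agents minimize a sum of private costs by exchanging messages with their neighbours. We consider
\begin{equation}\label{problem}
\min_{x\in\X}\ F(x)=\sum_{i=1}^N F_i(x),\qquad F_i=f_i+\chi_i .
\end{equation}
Here $\X$ is compact and convex, $f_i$ is a convex cost accessed through stochastic subgradients, and $\chi_i$ is a convex regularizer known to agent $i$. With exact communication the optimal rate is $1/\sqrt T$. Primal-dual methods reach it with far fewer communication rounds than subgradient evaluations \cite{LLZ,Scaman,Kovalev}.

Most work on imperfect links assumes errors of mean zero. Almost sure convergence was obtained in \cite{SNS}, and methods with two time scales were studied in \cite{DMR,RTM}. For Lipschitz convex costs on a fixed undirected graph, Saha, Rini, Rao and Goldsmith \cite{Saha} obtain rates $T^{-(1-\gamma)/2}$, $0<\gamma\le1$, where faster rates require more transmit power. Jha, Mayekar and Tyagi \cite{JMT} compare analog and coded transmission of gradients over a single Gaussian channel.

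The closest work is that of Yu, Ho, Yuan and Liu \cite{YHYL}, who allow biased noise on a time-varying directed graph. Their main theorem bounds the error of their mirror descent method DSCMD-N, with stepsizes $\alpha_t$, by a network-dependent multiple of
\begin{equation}\label{old}
\frac1T+\frac1{T\alpha_T}+\frac1T\sum_{t\le T}\Big(\alpha_t+\sigma_t+\frac{\sigma_t}{\alpha_t}+\frac{\sigma_t^2}{\alpha_t}\Big).
\end{equation}
We know of no better bound in this model. Since $\alpha_t+\sigma_t/\alpha_t\ge2\sqrt{\sigma_t}$, it gives the rate $1/\sqrt T$ only if $\sigma_t=O(1/t)$, and it gives no convergence under persistent noise. This raises two questions. (i) What is the best dimension-free dependence on $\sigma_t$? (ii) How much persistent biased noise can a given problem tolerate?

We answer both with a method that we call distributed coded mirror descent (DCMD). Our contributions are as follows.

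(1) We replace $\sqrt{\sigma_t}$ by $\sigma_t$ in the dimension-free bound, and the network enters only a term of order $\ln T/T$ (Theorem \ref{main}, Corollary \ref{dimfree}). The resulting rate is minimax optimal for every non-increasing noise sequence (Theorem \ref{minimax}). In particular, $\sigma_t=O(t^{-1/2})$ is the exact condition for a dimension-free rate $1/\sqrt T$. No non-increasing stepsizes remove the square root for DSCMD-N (Proposition \ref{oldlower}).

(2) For each fixed $\X$ of diameter $D$, the rate $1/\sqrt T$ is attained if $\lim\sigma_t<D/2$, and convergence cannot be guaranteed otherwise (Theorem \ref{threshold}). The positive result requires only the bias to be below $D/2$, so it covers zero-mean noise of any bounded variance (Corollary \ref{bias}).

(3) We do not need the Lipschitz gradient and separate convexity conditions that \cite{YHYL} imposes on the mirror map. Our high probability bound does not need bounded link noise (Theorem \ref{highprob}).

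Several ingredients are known. Local steps between dual updates are the communication sliding of Lan, Lee and Zhou \cite{LLZ}. The dual update is the optimistic step of \cite{Popov,RS}. Protecting a network computation by coding is classical \cite{RajS,HS}. The lower bounds use Nemirovski's chain of hidden directions \cite{Nem} and the symmetrization argument for arbitrarily varying channels \cite{CN}. Two further ideas give the tight rate. In the upper bound, one separated subset of $\X$ serves as both quantizer and channel code, and dual variables are never transmitted. In the lower bound, the chain is hidden behind a direction that cannot be communicated until the noise is small.

\medskip\noindent\textbf{Notation and terminology:}
The Euclidean norm is $|\cdot|$, and $\Pi$ is Euclidean projection. We fix a norm $\|\cdot\|$ on $\mathbb R^n$ with dual $\|\cdot\|_*$, scaled so that $|x|\le\|x\|\le\lambda|x|$. Then $|y|\le\lambda\|y\|_*$. A set is $d$-separated if its distinct points are at distance at least $d$. A subset of $\X$ is an $\epsilon$-net if every point of $\X$ is within $\epsilon$ of it. A maximal $d$-separated subset of $\X$ is a finite $d$-net. Cardinality is denoted by $\#$.

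\section{Problem setting and preliminaries}
Let $N\ge2$, let $\X\subset\mathbb R^n$ have diameter $D>0$, and let $x^*$ solve \eqref{problem}. We measure the error per agent,
\[
\err(x)=\big(F(x)-F(x^*)\big)/N .
\]
The network is a deterministic sequence of nonnegative matrices $P^t$, which the agents need not know. The link $j\to i$ is active in round $t$ if $[P^t]_{ij}>0$.

\begin{ass}\label{graph}
For each $k\ge0$, the links active in rounds $kB+1,\dots,(k+1)B$ form a strongly connected graph. Each $P^t$ is doubly stochastic with positive diagonal, and its positive entries are at least $\theta>0$.
\end{ass}
The conditions on the weights are used only in Proposition \ref{sums}, through the following standard estimate.

\begin{lem}[{see \cite[Lemma 1]{YHYL}}]\label{mix}
Under Assumption \ref{graph}, for $t\ge t'$ every entry of $P^t\cdots P^{t'}$ is within $(1-\theta/(4N^2))^{(t-t')/B-2}$ of $1/N$.
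\end{lem}

In round $t=1,\dots,T$ of a \emph{method}, each agent $j$ broadcasts one point $v_j^t\in\X$. Over each active link $j\to i$, agent $i$ receives $v_j^t+\xi_{ij}^t$ and knows the link on which it arrived. Each agent may then query its oracle at one point of $\X$. After round $T$, agent $l$ outputs $\hat x_l\in\X$. DSCMD-N communicates in this way, with $v_j^t$ the current iterate. The requirement $v_j^t\in\X$ prevents a method from defeating the noise by amplification.

Let $\F_t$ be the history through round $t$, including any random seed of the method. Thus $v_j^t$ is $\F_{t-1}$-measurable.

\begin{ass}\label{oracle}
The functions $f_i,\chi_i$ are convex and continuous on $\X$, and $F_i$ is $G$-Lipschitz there. Conditionally on everything preceding it, a query at $x$ returns a vector $\tilde g$ with mean in $\partial f_i(x)$ and $\E\|\tilde g\|_*^2\le G^2$.
\end{ass}
It follows that $f_i$ is also $G$-Lipschitz and that $\err\le GD$ on $\X$.

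\begin{ass}\label{noise}
$\E[\|\xi_{ij}^t\|^2\mid\F_{t-1}]\le\sigma_t^2$ for a positive non-increasing sequence $\{\sigma_t\}$.
\end{ass}

\begin{rmk}
The hypotheses of \cite[Theorem 1]{YHYL} imply ours, with $G=G_f+G_\chi$ and $\sigma_t=\sqrt\nu\,r_t$ in the notation of that paper. We do not assume independence between links. In our lower bounds the noise is $\F_{t-1}$-measurable, so it is conditionally independent across links given the past.
\end{rmk}

\begin{lem}[Azuma--Hoeffding]\label{azuma}
Let $X_1,\dots,X_L$ be adapted to a filtration $\{\mathcal G_a\}$, with $X_a$ in a fixed interval of length $c_a$. For $u>0$,
\[
\mathrm{Prob}\Big(\sum_a\big(X_a-\E[X_a\mid\mathcal G_{a-1}]\big)\ge u\Big)\le\exp\Big(-2u^2\Big/\sum_ac_a^2\Big).
\]
\end{lem}

The mirror map $\Phi$ is continuously differentiable near $\X$ and $1$-strongly convex on $\X$ for $\|\cdot\|$. Put
\[
\DP(x,z)=\Phi(x)-\Phi(z)-\ip{\nabla\Phi(z)}{x-z},\qquad R^2=2\max_{x,z\in\X}\DP(x,z).
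\]
Then $D\le R$. The \emph{Euclidean case} is $\|\cdot\|=|\cdot|$ and $\Phi=\frac12|\cdot|^2$, where $\lambda=1$ and $R=D$.

\section{DCMD algorithm: main convergence results}
We first describe the communication routine. Let $\Q\subset\X$ be a finite $\epsilon$-net and let $\C\subset\X$ be $d$-separated. Choose $H\ge1$ with $(\#\C)^H\ge\#\Q$, and label the points of $\Q$ by distinct words in $\C^H$. An \emph{exchange} starts with each agent holding a point of $\Q$ and ends with each agent holding a list in $\Q^N$. It succeeds if every list consists of the $N$ starting points, in order.

To broadcast one codeword $c\in\C$, fix a default $c_0\in\C$ and an integer $L\ge1$. The sender holds $c$ throughout, and all other agents initially hold $c_0$. For $N^2BL$ rounds, each agent transmits the codeword it holds. A non-sender holding $c_0$ switches to $c'\ne c_0$ if, on some incoming link, the last $L$ vectors $z_1,\dots,z_L$ received during this broadcast satisfy
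\begin{equation}\label{test}
\frac1L\sum_{a=1}^L\min\{\|z_a-c'\|,d\}<\frac d2 .
\end{equation}
An exchange consists of $H$ broadcasts by each agent in turn. Ties and invalid words are resolved arbitrarily. The exchange lasts
\begin{equation}\label{M}
M=N^3BHL
\end{equation}
rounds.

\begin{lem}\label{flood}
Let $0<\eta<1$, and suppose $\E[\|\xi_{ij}^t\|\mid\F_{t-1}]\le(1-\eta)d/2$ during an exchange. Then it fails with probability at most $N^2Me^{-\eta^2L/2}$.
\end{lem}
\begin{proof}
Fix a link and $L$ consecutive activations of it, with noise vectors $\xi_1,\dots,\xi_L$. By Lemma \ref{azuma},
\begin{equation}\label{good}
\frac1L\sum_{a=1}^L\min\{\|\xi_a\|,d\}<\frac d2
\end{equation}
fails with probability at most $e^{-\eta^2L/2}$. There are at most $N^2M$ such choices. We show that the exchange succeeds if \eqref{good} holds for all of them.

If $c'$ was sent in all $L$ activations, then \eqref{test} is \eqref{good}. If $c'$ was sent in none, separation gives $\min\{\|z_a-c'\|,d\}\ge d-\min\{\|\xi_a\|,d\}$, so \eqref{test} fails. By induction, only $c$ and $c_0$ are held during the broadcast of $c$. This settles the case $c=c_0$.

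Let $c\ne c_0$, and split the broadcast into windows of $2B$ rounds. Suppose some agent does not hold $c$ at the start of a window. By Assumption \ref{graph}, some link $j\to i$ is active in the window such that, at its start, $j$ holds $c$ and $i$ does not. Charge the window to this link. After $L$ charges the test has passed on this link, so it is never charged again. At most one direction between two agents can be charged. Hence at most $\binom N2L$ windows are charged. There are $\lfloor N^2L/2\rfloor>\binom N2L$ windows, so every agent ends with $c$.
\end{proof}

The algorithm uses the last $s$ rounds, where $1\le s\le T$. Fix a common point $x^0\in\X$. If $s<2M$, all agents output $x^0$. Otherwise put
\[
K=\Big\lfloor\frac s{2M}\Big\rfloor,\qquad S=KM,\qquad \alpha=\frac R{G\sqrt S},\qquad \tau=\frac GR,
\]
\[
Y=\Big\{y=(y_1,\dots,y_N):\ \sum_iy_i=0,\ \ \|y_i\|_*\le2G\text{ for all }i\Big\}.
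\]
Set $w^0=0$, $q_i^0=\bar x_i^0=x^0$, and $x_i^m=x^0$ for $m\le0$. Epoch $k=1,\dots,K$ of \textbf{DCMD} lasts $2M$ rounds and has four steps.
\begin{enumerate}
\item Compute $y^k=\Pi_Y(w^{k-1}+\tau q^{k-1})$.
\item For $m=(k-1)M+1,\dots,kM$, agent $i$ queries $\tilde g_i^m$ at $x_i^{m-1}$ and sets
\begin{equation}\label{step}
x_i^m=\arg\min_{x\in\X}\Big\{\ip{\tilde g_i^m+y_i^k}{x}+\chi_i(x)+\frac1\alpha\DP(x,x_i^{m-1})+2\tau\DP(x,x_i^{m-M})\Big\}.
\end{equation}
\item Agent $i$ forms the average $\bar x_i^k$ of these $M$ iterates and picks $q_i^k\in\Q$ within $\epsilon$ of it. The agents exchange $q^k=(q_1^k,\dots,q_N^k)$.
\item Compute $w^k=\Pi_Y(w^{k-1}+\tau q^k)$.
\end{enumerate}
The output is $\frac1{NK}\sum_{k=1}^K\sum_iq_i^k$. Each agent computes $y^k$, $w^k$ and the output from its own decoded lists. If all exchanges succeed, the agents' copies coincide.

Let $g_i^m\in\partial f_i(x_i^{m-1})$ be the conditional mean of $\tilde g_i^m$, and define
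\[
\zeta_i^m=\frac\alpha2\|\tilde g_i^m\|_*^2+\ip{g_i^m-\tilde g_i^m}{x_i^{m-1}-x^*}.
\]
The last term of \eqref{step} produces the negative sum in the next estimate.

\begin{lem}\label{primal}
For every agent $i$,
\begin{multline*}
\sum_{k=1}^K\Big[F_i(\bar x_i^k)-F_i(x^*)+\ip{y_i^k}{\bar x_i^k-x^*}\Big]\\
\le2GR+\frac1M\Big(\frac{R^2}{2\alpha}+\sum_{m=1}^S\zeta_i^m\Big)-\tau\sum_{k=1}^K\|\bar x_i^k-\bar x_i^{k-1}\|^2 .
\end{multline*}
\end{lem}
\begin{proof}
We omit the index $i$. The optimality condition for \eqref{step} and the three-point identity give
\begin{align*}
&\ip{\tilde g^m+y^k}{x^m-x^*}+\chi(x^m)-\chi(x^*)\\
&\quad\le\frac1\alpha\big[\DP(x^*,x^{m-1})-\DP(x^*,x^m)-\DP(x^m,x^{m-1})\big]\\
&\qquad+2\tau\big[\DP(x^*,x^{m-M})-\DP(x^*,x^m)-\DP(x^m,x^{m-M})\big].
\end{align*}
By convexity of $f$, Young's inequality and strong convexity of $\Phi$,
\[
f(x^{m-1})-f(x^*)\le\ip{\tilde g^m}{x^m-x^*}+\frac1\alpha\DP(x^m,x^{m-1})+\zeta^m .
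\]
Add the two inequalities and sum over $m\le S$. The divergences from $x^*$ telescope with lags $1$ and $M$, leaving at most $R^2/(2\alpha)+\tau MR^2$. Replacing $f(x^{m-1})$ by $f(x^m)$ on the left costs $f(x^S)-f(x^0)\le GR$. Also $2\DP(x^m,x^{m-M})\ge\|x^m-x^{m-M}\|^2$. Divide by $M$ and apply Jensen's inequality in each epoch, both to $f+\chi$ and to $\|\cdot\|^2$. The claim follows because $\tau R^2+GR/M\le2GR$.
\end{proof}

The dual estimate is the optimistic regret bound of \cite{RS}. We include its short proof.

\begin{lem}\label{dual}
If all exchanges succeed, then for every $y\in Y$,
\[
\sum_{k=1}^K\ip{y-y^k}{q^k}\le\frac{|y|^2}{2\tau}+\frac\tau2\sum_{k=1}^K|q^k-q^{k-1}|^2 .
\]
\end{lem}
\begin{proof}
The two projections and Young's inequality give
\begin{align*}
2\tau\ip{q^k}{y-w^k}&\le|y-w^{k-1}|^2-|y-w^k|^2-|w^k-w^{k-1}|^2,\\
2\tau\ip{q^{k-1}}{w^k-y^k}&\le|w^k-w^{k-1}|^2-|w^k-y^k|^2,\\
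2\tau\ip{q^k-q^{k-1}}{w^k-y^k}&\le\tau^2|q^k-q^{k-1}|^2+|w^k-y^k|^2 .
\end{align*}
Add them and sum over $k$.
\end{proof}

We can now prove the expected error bound.

\begin{thm}\label{main}
Let Assumptions \ref{graph}--\ref{noise} hold. Let $0<\eta<1$ and $0<\delta\le1$, and suppose $\sigma_{T-s+1}\le(1-\eta)d/2$. Take $L=\lceil2\eta^{-2}\ln(N^2s/\delta)\rceil$ and $M$ as in \eqref{M}. Then DCMD satisfies, for every agent $l$,
\begin{equation}\label{bound}
\E\,\err(\hat x_l)\le G\Big(\frac{4R}{\sqrt s}+7\epsilon+\frac{16\lambda^2RM}s+R\delta\Big).
\end{equation}
The same bound holds with any other exchange routine of length $M$, provided all $K$ exchanges succeed with probability at least $1-\delta$.
\end{thm}
\begin{proof}
If $s<2M$, the right side exceeds $GD$. So assume $s\ge2M$, which gives $K\ge s/(4M)$ and $S\ge s/4$. By Lemma \ref{flood}, some exchange fails with probability at most $N^2se^{-\eta^2L/2}\le\delta$. This event contributes at most $GR\delta$. We use nothing else about the routine.

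Suppose all exchanges succeed, and let $\hat x$ be the common output. We may assume $\epsilon\le R$. Let $\bar q_i=\frac1K\sum_{k=1}^Kq_i^k$, and choose $p_i$ with $\|p_i\|_*\le G$ and $\ip{p_i}{\bar q_i-\hat x}=G\|\bar q_i-\hat x\|$. Put $y_i=p_i-\frac1N\sum_jp_j$. Then $y\in Y$ and $\sum_i\ip{y_i}{\bar q_i}=G\sum_i\|\bar q_i-\hat x\|$. Lipschitz continuity and convexity give
\begin{equation}\label{penalty}
KF(\hat x)\le\sum_{k=1}^K\Big[\sum_iF_i(q_i^k)+\ip y{q^k}\Big].
\end{equation}

Sum Lemma \ref{primal} over $i$. The terms $\ip{y_i^k}{x^*}$ cancel because $y^k\in Y$. Replacing each $\bar x_i^k$ by $q_i^k$ on the left costs at most $3NKG\epsilon$. Now add Lemma \ref{dual}, using
\[
|y|^2\le4N\lambda^2G^2,\qquad |q_i^k-q_i^{k-1}|^2\le2\|\bar x_i^k-\bar x_i^{k-1}\|^2+8\epsilon^2 .
\]
The squared increments cancel, and the remainder is $4\tau NK\epsilon^2\le4NKG\epsilon$. After applying \eqref{penalty} and dividing by $NK$, we obtain
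\begin{equation}\label{path}
\err(\hat x)\le7G\epsilon+\frac{4\lambda^2GR}K+\frac{GR}{2\sqrt S}+A+Z,
\end{equation}
where
\[
A=\frac\alpha{2NS}\sum_{i,m}\|\tilde g_i^m\|_*^2,\qquad Z=\frac1{NS}\sum_{i,m}\ip{g_i^m-\tilde g_i^m}{x_i^{m-1}-x^*}.
\]

Both $A$ and $Z$ are defined whether or not the exchanges succeed. We have $A\ge0$ and $\E A\le GR/(2\sqrt S)$. Moreover, $SZ$ is the sum of the conditionally centred versions of
\[
X_m=\frac1N\sum_i\ip{\tilde g_i^m}{x^*-x_i^{m-1}},
\]
and $\E X_m^2\le G^2R^2$. Martingale differences are orthogonal, so $\E|Z|\le GR/\sqrt S$. Bounding $Z$ by $|Z|$ in \eqref{path} and taking expectations proves \eqref{bound}.
\end{proof}

\begin{thm}\label{highprob}
In the setting of Theorem \ref{main}, suppose also that $\|\tilde g_i^m\|_*\le G$ almost surely. With probability at least $1-2\delta$, all agents output the same point $\hat x$, and
\[
\err(\hat x)\le G\Big(\frac{R\,(2+3\sqrt{\ln(1/\delta)})}{\sqrt s}+7\epsilon+\frac{16\lambda^2RM}s\Big).
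\]
\end{thm}
\begin{proof}
Again assume $s\ge2M$. Now $A\le GR/(2\sqrt S)$ and $|X_m|\le GR$. By Lemma \ref{azuma}, $Z\le GR\sqrt{2\ln(1/\delta)/S}$ with probability at least $1-\delta$. Intersect this event with the success of all exchanges and apply \eqref{path}.
\end{proof}

\section{Convergence rates of DCMD}
We first take the code equal to the quantizer. This removes the dimension from the cost of an exchange.

\begin{cor}\label{dimfree}
Under Assumptions \ref{graph}--\ref{noise}, for every $1\le s\le T$, DCMD achieves
\[
\E\,\err(\hat x_l)\le G\Big(\frac{5R}{\sqrt s}+28\,\sigma_{T-s+1}+\frac{288\lambda^2RN^3B\ln(Ns)}s\Big).
\]
\end{cor}
\begin{proof}
Let $\C=\Q$ be a maximal $d$-separated subset of $\X$, with $d=4\sigma_{T-s+1}$. Apply Theorem \ref{main} with $\epsilon=d$, $H=1$, $\eta=1/2$ and $\delta=1/s$. Then $L=\lceil16\ln(Ns)\rceil\le18\ln(Ns)$.
\end{proof}

The first two terms are balanced at the \emph{effective horizon}
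\[
T_\star=\max\big\{s\in\{1,\dots,T\}:\ \sigma_{T-s+1}\le D/\sqrt s\big\},
\]
where $T_\star=0$ if the set is empty.

\begin{thm}\label{minimax}
Consider the Euclidean case, and fix $N,B,G,D,T$ and $\{\sigma_t\}$.

(i) If $T_\star\ge1$, then on every $\X$ of diameter $D$, under Assumptions \ref{graph}--\ref{noise}, DCMD achieves
\[
\E\,\err(\hat x_l)\le GD\Big(\frac{33}{\sqrt{T_\star}}+\frac{288N^3B\ln(NT_\star)}{T_\star}\Big).
\]

(ii) There is a set $\X$ of diameter $D$, in some finite dimension, with the following property. For every network, method and agent $l$, there are costs, oracles and noise satisfying Assumptions \ref{oracle} and \ref{noise} such that
\[
\E\,\err(\hat x_l)\ge\frac{GD}{20\sqrt{T_\star+2}} .
\]
This holds even if the oracles return exact values and subgradients.
\end{thm}
\begin{proof}
Part (i) is Corollary \ref{dimfree} with $s=T_\star$. Part (ii) is proved in the Appendix.
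\end{proof}

\begin{rmk}
Since always $\err\le GD$, the dimension-free minimax error has order $GD/\sqrt{1+T_\star}$ for fixed $N$ and $B$. The two bounds agree up to an absolute constant once $T_\star\ge1$ and $\sqrt{T_\star}\ge N^3B\ln(NT_\star)$. For $\sigma_t\asymp t^{-\kappa}$ with $\kappa>0$, we have $T_\star\asymp T^{\min\{2\kappa,1\}}$, so the rate is $T^{-\min\{\kappa,1/2\}}$. At $\kappa=1/2$ this is $T^{-1/2}$, whereas \eqref{old} gives at best $T^{-1/4}$.
\end{rmk}

The set in Theorem \ref{minimax}(ii) depends on $T$. On a fixed set, much more noise can be tolerated.

\begin{thm}\label{threshold}
Fix $\X$, the norm and $\Phi$, and let $\sigma_\infty=\lim_t\sigma_t$.

(i) If $\sigma_\infty<D/2$, then under Assumptions \ref{graph}--\ref{noise}, DCMD achieves $\E\,\err(\hat x_l)\le6GR/\sqrt T$ for all sufficiently large $T$.

(ii) If $\sigma_\infty\ge D/2$, then for every network, method, agent $l$ and horizon $T$, there are linear costs and noise satisfying Assumptions \ref{oracle} and \ref{noise} such that $\E\,\err(\hat x_l)\ge GD/4$.
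\end{thm}
\begin{proof}
(i) Let $\C$ consist of two points of $\X$ at distance $d=D$. Fix $\eta>0$ with $\sigma_\infty<(1-\eta)D/2$, and put $s=\lceil T/2\rceil$, $\epsilon=D/T$ and $\delta=1/T$. The noise condition of Theorem \ref{main} holds for large $T$. Let $\Q$ be a maximal $\epsilon$-separated subset of $\X$. Comparing volumes gives $\#\Q\le(1+2T)^n$, so $H=\lceil n\log_2(1+2T)\rceil$ suffices. Then \eqref{bound} becomes
\begin{equation}\label{fixed}
\E\,\err(\hat x_l)\le\frac{4\sqrt2\,GR}{\sqrt T}+O\Big(\frac{GR\lambda^2N^3B\,n\ln^2(NT)}{\eta^2T}\Big),
\end{equation}
and $4\sqrt2<6$.

(ii) Choose $a$ with $\|a\|_*=1$ and $\max_{\X}\ip ax-\min_{\X}\ip ax=D$. Consider the two instances with all $\chi_i=0$, with $f_l=0$, and with $f_j=\pm G\ip a\cdot$ for all $j\ne l$. Use exact oracles, and run both instances with the same seed.

Let $v_j^{t,+}$ and $v_j^{t,-}$ be the messages in the two runs. On each link into $l$, deliver $(v_j^{t,+}+v_j^{t,-})/2$ in both runs, and leave the other links noiseless. This defines both runs by induction on $t$. The noise is determined by the seed and has norm at most $D/2\le\sigma_t$. Agent $l$ sees the same data in both runs, so it outputs the same point. The two errors of this point sum to $(N-1)GD/N\ge GD/2$. Hence one of the expected errors is at least $GD/4$.
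\end{proof}

\begin{rmk}
If $\X$ is a ball and $\sigma_\infty<D/16$, the factor $n$ in \eqref{fixed} can be removed. Take $\eta=1/2$ and let $\C$ be a maximal $D/4$-separated set. Comparing volumes gives $\#\C\ge2^n$, so $H=\lceil\log_2(1+2T)\rceil$ suffices.

In Theorem \ref{threshold}(i) the horizon need not be known. Run the method on rounds $2^{k-1}+1,\dots,2^k$ for $k=1,2,\dots$, and report the latest output. The rate remains $O(1/\sqrt T)$. The expected errors are summable in $k$, so the reported objective values converge almost surely to $F(x^*)$.
\end{rmk}

The next result shows that only the bias has to lie below the threshold.

\begin{cor}\label{bias}
Let Assumptions \ref{graph}--\ref{noise} hold, with $\sigma_\infty$ arbitrary. Suppose that $\|\E[\xi_{ij}^t\mid\F_{t-1}]\|\le b<D/2$ for all $i,j,t$. Then DCMD with a modified exchange achieves $\E\,\err(\hat x_l)\le6GR/\sqrt T$ for all sufficiently large $T$.
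\end{cor}
\begin{proof}
Choose $J$ with $b+\lambda\sigma_1/\sqrt J<D/2$. Replace each round of the exchange by a stage of $2BN^2J$ rounds in which the agents repeat their messages. Call a link active in a stage if it is active in at least $J$ of its rounds. Its receiver then averages the first $J$ copies.

Each directed cut is crossed at least $N^2J$ times in a stage, so some link crossing it is active in that stage. Thus every stage is strongly connected. Split the averaged noise into conditional means and martingale differences. Given the history before the stage, its expected norm is at most $b+\lambda\sigma_1/\sqrt J$. Lemma \ref{flood} therefore applies to stages, with $d=D$ and some fixed $\eta>0$. The length $M$ grows by a factor independent of $T$, and the proof of Theorem \ref{threshold}(i) applies.
\end{proof}

DCMD inspects incoming links separately, whereas DSCMD-N uses only their weighted sum. The minimax order can also be attained from the weighted sums alone.

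\begin{pro}\label{sums}
In the Euclidean case, let Assumptions \ref{graph}--\ref{noise} hold, and suppose agent $i$ observes only $u_i^t=\sum_j[P^t]_{ij}(v_j^t+\xi_{ij}^t)$. Then DCMD with a modified exchange achieves $\E\,\err(\hat x_l)\le CGD/\sqrt{1+T_\star}$, where $C$ depends only on $N$, $B$ and $\theta$.
\end{pro}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

Finally, the square root that results from \eqref{old} cannot be removed by a better analysis of DSCMD-N. Take $N=2$, $\X=[0,1]$, $\Phi=x^2/2$, $\chi_i=0$ and all weights equal to $1/2$. That method then reads
\[
x_i^{t+1}=\Pi_\X\big(u_i^t-\alpha_tf_i'(u_i^t)\big),\qquad v_i^t=x_i^t,\qquad \hat x_i=\frac1T\sum_{t=1}^Tx_i^t .
\]

\begin{pro}\label{oldlower}
Let $T$ be divisible by $4$ and let $16/T\le\sigma_T\le1$. For any positive non-increasing stepsizes, there are $1$-Lipschitz linear costs and noise satisfying Assumption \ref{noise} for which this iteration has $\err(\hat x_2)\ge\sqrt{\sigma_T}/16$.
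\end{pro}
\begin{proof}
Write $\sigma=\sigma_T$. If $\alpha_{T/2}\ge\sqrt\sigma$, take $f_1=x$, $f_2=-x/2$ and no noise. Then $x_2^{t+1}\ge\sqrt\sigma/2$ for $1\le t\le T/2$, so $\err(\hat x_2)=\hat x_2/4\ge\sqrt\sigma/16$.

Otherwise take $f_1=f_2=\sqrt\sigma\,x/4$, with $\xi_{12}^t=\xi_{21}^t=\sigma$ and $\xi_{ii}^t=0$ for $t\le T$. For $T/2\le t<T$ we have $x_i^{t+1}\ge\min\{1,\min_jx_j^t+\sigma/4\}$. Hence $x_2^t=1$ for $3T/4\le t\le T$, and $\err(\hat x_2)=\sqrt\sigma\,\hat x_2/4\ge\sqrt\sigma/16$.
\end{proof}

\begin{rmk}
Our bounds count rounds and oracle calls. The code in Corollary \ref{dimfree} can have exponentially many points, and we make no claim about the cost of searching it. The code in Theorem \ref{threshold} has only two points. DCMD also uses agent labels, the number $N$, and upper bounds on $B$, $G$ and the noise, none of which is needed to run DSCMD-N. We do not claim that the factor $N^3B$ in the lower order term is optimal.
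\end{rmk}

\section{Conclusion}
For biased communication noise on time-varying directed networks, the dimension-free minimax error has order $GD/\sqrt{1+T_\star}$. For noise decaying like $t^{-\kappa}$ with $0<\kappa\le1/2$, this doubles the exponent obtainable from \cite{YHYL}. On a fixed constraint set, the rate $1/\sqrt T$ survives persistent noise below half the diameter, and this threshold is exact. It remains open whether the dimension-free rate can be attained in polynomial time on general constraint sets.

\section{Appendix}
\subsection{Proof of Theorem \ref{minimax}(ii)}
Put
\[
T_0=T-T_\star,\qquad p=T_\star+1,\qquad \rho=\frac D{2\sqrt{p+1}},\qquad \gamma=\frac1{8p}.
\]
Let $\mathbb B^k$ be the Euclidean ball of radius $\rho$ centred at the origin of $\mathbb R^k$. For dimensions $n_0,n_1$ to be chosen below, let
\[
\X=\mathbb B^{n_0}\times\mathcal W,\qquad \mathcal W=(\mathbb B^{n_1})^p .
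\]
This set has diameter $D$. We write its points as $x=(x^{(0)},\dots,x^{(p)})$.

\emph{The noise.} Fix a finite $\rho$-net $\mathcal N$ of $\mathcal W$. In rounds $t\le T_0$, a message $(u,w)\in\mathbb B^{n_0}\times\mathcal W$ is delivered as $(0,w')$, where $w'$ is a nearest point of $\mathcal N$ to $w$. Later rounds are noiseless. If $T_0\ge1$, maximality of $T_\star$ gives $\sigma_{T_0}>D/\sqrt p\ge\sqrt2\rho$. The noise has norm at most $\sqrt2\rho$, so Assumption \ref{noise} holds.

\emph{The costs.} Let $a_0,\dots,a_p$ be independent uniform sign vectors in the respective blocks, scaled to unit length. Put $\psi_k(x)=\ip{a_k}{x^{(k)}}/\rho$. For a fixed $x\in\X$, Lemma \ref{azuma} gives
\begin{equation}\label{conc}
\mathrm{Prob}(|\psi_0(x)|>\gamma)\le2e^{-n_0\gamma^2/2},\qquad
\mathrm{Prob}(|\psi_k(x)|>\gamma)\le2e^{-n_1\gamma^2/2}\quad(k\ge1).
\end{equation}
Define $\phi_0=0$ and
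\[
\phi_j=\max\Big\{0,\ \max_{1\le k\le j}(\psi_0+\psi_k-3k\gamma)\Big\},\qquad 1\le j\le p .
\]
Let $\mu=G\rho/\sqrt2$. Give the cost $\mu\phi_p$ to $\lfloor N/2\rfloor$ agents, called \emph{chain agents}. Give the cost $-\mu\psi_0$ to another $\lfloor N/2\rfloor$ agents, and the cost $0$ to any remaining agent. These costs are convex and $G$-Lipschitz. All regularizers are zero. Each oracle returns the value and the subgradient of least norm, with the cost regarded as a function on the whole space.

The total cost is
\[
F=\lfloor N/2\rfloor\,\mu\,\max\Big\{-\psi_0,\ \max_{1\le k\le p}(\psi_k-3k\gamma)\Big\}.
\]
At $\rho(a_0,-a_1,\dots,-a_p)$ the outer maximum equals $-1$. If $|\psi_p(x)|\le\gamma$, it is at least $-(3p+1)\gamma\ge-1/2$. Since $\lfloor N/2\rfloor\ge N/3$,
\begin{equation}\label{gap}
|\psi_p(x)|\le\gamma\quad\Longrightarrow\quad\err(x)\ge\mu/6 .
\end{equation}
We also have, for $0\le j\le p$,
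\begin{equation}\label{local}
|\psi_k(x)|\le\gamma\text{ for all }k\ge j\quad\Longrightarrow\quad\phi_p=\phi_j\text{ near }x .
\end{equation}
Indeed, for $j=0$ every piece $\psi_0+\psi_k-3k\gamma$ is at most $-\gamma$ at $x$. For $j\ge1$, every piece with $k>j$ lies at least $\gamma$ below the $j$th piece at $x$.

\emph{A truncated run.} Fix the seed of the method, and let $j(t)=\max\{0,t-T_0\}$. In the truncated run, the oracles of the chain agents answer in round $t$ according to $\mu\phi_{j(t)}$. Everything else is unchanged. Call this run \emph{good} if both of the following hold:
\begin{itemize}
\item every query $x$ of a chain agent in any round $t$ has $|\psi_k(x)|\le\gamma$ for all $k\ge j(t)$;
\item the output satisfies $|\psi_p(\hat x_l)|\le\gamma$.
\end{itemize}
By \eqref{local} and induction on $t$, a good truncated run coincides with the true run.

Let $k\ge1$. A query in a round with $j(t)\le k$ depends only on answers from earlier rounds, and these do not involve $a_k$. The output does not involve $a_p$, since $j(T)=p-1$. By \eqref{conc}, the conditions with $k\ge1$ fail with total probability at most $2pN(T+1)e^{-n_1\gamma^2/2}$. Choose $n_1$ so that this is at most $1/20$. This fixes $\mathcal N$.

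The conditions with $k=0$ concern only rounds $t\le T_0$. In these rounds a chain agent gets zero answers from its oracle and receives at most $NT$ vectors, all in $\{0\}\times\mathcal N$. Hence all these queries lie in a set of at most $NT(\#\mathcal N)^{NT}$ points, and this set does not depend on $a_0$. The bound on its size does not depend on $n_0$. By \eqref{conc} and a union bound, we can choose $n_0$ so that these conditions also fail with probability at most $1/20$. Neither $n_0$ nor $n_1$ depends on the method, the seed or the network.

Thus, for each seed, the run is good with probability at least $9/10$ over $a_0,\dots,a_p$. Averaging over the seed and using \eqref{gap}, we find a fixed choice of these vectors for which
\[
\E\,\err(\hat x_l)\ge\frac9{10}\cdot\frac{GD}{12\sqrt2\,\sqrt{T_\star+2}}\ge\frac{GD}{20\sqrt{T_\star+2}} .
\]
This proves the claim.\qed

\subsection{Proof of Proposition \ref{sums}}
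The case $T_\star=0$ is trivial. Otherwise put $s=T_\star$ and $\sigma=\sigma_{T-s+1}\le D/\sqrt s$. By Lemma \ref{mix}, there is $h=h(N,B,\theta)$ such that every product of $h$ consecutive matrices has all entries at least $1/(2N)$. Set
\[
d=8Nh\sigma+4D/\sqrt s,\qquad J=\lceil N\ln(2s)\rceil,\qquad L=\lceil16\ln(Ns)\rceil,
\]
and let $\C=\Q$ be a maximal $d$-separated subset of $\X$.

To broadcast $c\in\C$, agent $j$ transmits $c$ for $LJh$ rounds. Every other agent starts from $x^0$ and transmits $v_i^{t+1}=\Pi_\X(u_i^t)$. Split the broadcast into $L$ stages of $Jh$ rounds. Within a stage, let $e_i^t$ be the expectation of $|v_i^t-c|$ given the history before the stage. Projection is nonexpansive, so $e^{t+1}\le P^te^t+\sigma\mathbf 1$ coordinatewise. Since $e_j^t=0$,
\[
\max_ie_i^{t+h}\le\Big(1-\frac1{2N}\Big)\max_ie_i^t+h\sigma .
\]
At the end of a stage, each agent therefore holds a point whose conditional expected distance from $c$ is at most
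\[
De^{-J/(2N)}+2Nh\sigma\le d/4 .
\]

Each agent applies \eqref{test} to its $L$ end-of-stage points. As in Lemma \ref{flood}, $c$ is the unique codeword that passes, except with probability at most $e^{-L/8}$. Letting the agents broadcast in turn gives an exchange of length $M=NLJh$. Some exchange fails with probability at most $N^2se^{-L/8}\le1/s$. Theorem \ref{main}, with $\epsilon=d$ and $\delta=1/s$, gives
\[
\E\,\err(\hat x_l)\le GD\Big(\frac{33+56Nh}{\sqrt s}+\frac{16NLJh}s\Big).
\]
The ratio $LJ/\sqrt s$ is bounded in terms of $N$ alone, which completes the proof.\qed

\end{document}
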